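# Threshold Improvement via Spatial Coupling Can Fail without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Summary.** Takeuchi, Tanaka and Kawabata proposed that spatial coupling drives a general system to its optimal solution whenever that solution is the unique global minimizer of a potential. This has since been proved for monotone density evolution. We show that monotonicity cannot be dropped. For every small $\varepsilon>0$ we construct a family of high-dimensional recursions generated by smooth convex, but not strictly convex, functions. Its uncoupled threshold is within $\varepsilon$ of $0$, and its potential predicts a coupled threshold of at least $1/2-\varepsilon$. Yet sufficiently long chains fail at every parameter in $[\varepsilon,1/2-\varepsilon]$, for all large odd coupling widths. A fraction $1-\varepsilon$ of the positions ends at least $1/\varepsilon$ times farther from the optimum than it would without coupling. For systems of this kind, deciding whether coupling succeeds is PSPACE-hard.

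## 1. Introduction

Coupling copies of a low-density parity-check (LDPC) ensemble along a line raises its belief-propagation (BP) threshold to the maximum-a-posteriori threshold [1]. Takeuchi, Tanaka and Kawabata [2] modelled this effect by a scalar Ginzburg–Landau equation. They proved that the equation has no pot-shaped stationary solution when its boundaries are held at the unique global minimizer of the potential. They argued that the improvement therefore occurs for general graphical models, and that it is a static property, determined by the heights of the potential.

For density evolution (DE) itself, this prediction has been confirmed for scalar states [3], vector states [4] and message densities [5], [6]. All these proofs use updates that preserve an order. Takeuchi, Tanaka and Kasai [7] dropped the order and reached the same conclusion within a continuum approximation, assuming nonsingular Hessians away from the fixed points. We know of no earlier proof or counterexample for DE on the standard chain when only a potential is assumed.

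This letter gives a counterexample. The difficulty is not to find a bad fixed point of the chain, but to reach one from the usual uniform initial state, with a positive density of defects that survives for arbitrarily large coupling widths. For generic gradient systems with equal diffusion coefficients, fronts between stable states leave only finitely many defects [8]. We show that a decoding wave can instead carry an arbitrary Boolean network, which plants permanent defects as it moves.

Several ingredients are borrowed. Fronts that leave patterns behind are familiar in physics [9]. Our wave is a threshold contagion as in [10], and graded weights are a standard way to make a symmetric network compute in one direction [11].

Section 2 defines the uncoupled systems. Section 3 couples them and explains the mechanism. Section 4 states and proves the main result.

## 2. Systems without Spatial Coupling

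### 2.1 Density Evolution with a Potential

Let $F,G$ be smooth convex functions on $\mathbb R^n$, with gradients $f,g$. The DE equation is
$$u^{(\ell+1)}=f(g(u^{(\ell)})).\tag{1}$$
For $n=1$, convexity is the same as monotonicity of $f$ and $g$. Following [3] and [4], define
$$\Phi(u,v)=F^*(u)+G^*(v)-u\cdot v,\qquad U(u)=u\cdot g(u)-G(u)-F(g(u)),$$
where $*$ denotes the convex conjugate. The function $\Phi(u,\cdot)$ is minimized exactly at $g(u)$, and $\Phi(\cdot,v)$ exactly at $f(v)$. Hence every minimizer of $\Phi$ has the form $(u,g(u))$ with $u$ a fixed point of (1). At such pairs, $\Phi=U$.

### 2.2 Mean-Field Systems with Multiple Stable Solutions

Call the $n$ coordinates *labels*, and partition them into *species*. Let $\zeta_1,\dots,\zeta_n$ be independent random fields with a common even $C^\infty$ density supported in $[-\eta,\eta]$. Put
$$P(z)=\sum_{\text{species }A}\mathbb E\max_{a\in A}(z_a+\zeta_a).$$
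This function is convex and $C^\infty$. The $a$th coordinate of $\nabla P(z)$ is the probability that label $a$ wins in its species. Given a symmetric matrix $B$ and a vector $b$, a *mean-field system* is
$$F(v)=P(v+b),\qquad G(u)=P(Bu+b).\tag{2}$$
Then (1) is the zero-temperature mean-field iteration of a bipartite Potts model in random fields (compare [12]). We call $B_{aa'}$ the *bond* between two labels and $b_a$ the *bias* of a label.

A *configuration* $\sigma\in\{0,1\}^n$ selects one label from each species. Define
$$\varphi(\sigma,\sigma')=-\sigma\cdot B\sigma'-b\cdot\sigma-b\cdot\sigma'.$$
Let $u$ be a fixed point and $u'=\nabla P(Bu+b)$. Let $\sigma$ and $\sigma'$ be the winners for $Bu'+b$ and $Bu+b$, under independent fields $\zeta$ and $\zeta'$. Their means are $u$ and $u'$, so
$$U(u)=\mathbb E\,[\varphi(\sigma,\sigma')-\zeta\cdot\sigma-\zeta'\cdot\sigma'].\tag{3}$$

## 3. Spatially-Coupled System

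Let the coupling width $w$ be odd, and let $(Wu)_i=w^{-1}\sum_{|j-i|<w/2}u_j$ for $i\in\mathbb Z$. Given a BP solution $y_-$ and an optimal solution $y_+$, the standard coupled chain [4] is
$$v^{(\ell)}_j=g((Wu^{(\ell)})_j)\quad(j\in\mathbb Z),\qquad u_i^{(\ell+1)}=f((Wv^{(\ell)})_i)\quad(|i|\le L).\tag{4}$$
Initially $u_i^{(0)}=y_-$ for $|i|\le L$. The positions $|i|>L$ are pinned to $u_i^{(\ell)}=y_+$.

Suppose that $(y_+,g(y_+))$ is the unique minimizer of $\Phi$. The counterpart of the Ginzburg–Landau energy of [2] is
$$H=\sum_{|i-j|<w/2}\{\Phi(u_i,v_j)-\min\Phi\}.$$
Each half of (4) minimizes $H$ over the variables that it updates, and $H$ vanishes only at the uniform optimal state.

For a mean-field system, write $u^{(\ell)}=y^{2\ell}$ and $v^{(\ell)}=By^{2\ell+1}$. Then (4) becomes
$$y^{t+1}=\nabla P(BWy^t+b),\tag{5}$$
with pinning at even times $t$. We place site $i$ at $x=i/w$, so that its window is $[x-\frac12,x+\frac12]$. The state is always even in $x$.

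Write $\langle a\rangle$ for the window average of the probability of label $a$. The *score* of $a$ is $b_a+\sum_{a'}B_{aa'}\langle a'\rangle$. A label that trails another label of its species by more than $2\eta$ has probability zero at the next time.

The mechanism is as follows. Bonds are symmetric, but a moving wave breaks the symmetry. Suppose that two zones travel with the wave, about half a window apart. After each step, the rear zone sees where the leading zone was, while the leading zone does not see where the rear zone was. This one-way link permits a feedback loop, and hence a clock, even though $H$ never increases. The clock periodically winds a four-valued variable once around its cycle. In the picture of [2], the rubber rope is twisted while it is lifted, and the twists cannot come undone.

## 4. Main Result

**Theorem 1.** Let $0<\varepsilon\le1/10$. There exist $n$, $C$, distinct configurations $y_\pm$, and a family of mean-field systems with the following properties. The real parameter $\theta$ of the family enters only as one coordinate $-\theta$ of $b$.

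(a) For $\theta\le-\varepsilon$, the uncoupled recursion started at $y_-$ reaches $y_+$.

(b) For $\varepsilon\le\theta\le\frac12-\varepsilon$, both $y_\pm$ are stable fixed points, and $(y_+,g(y_+))$ is the unique minimizer of $\Phi$.

(c) For $\varepsilon\le\theta\le\frac12-\varepsilon$, every odd $w\ge C$ and every $L\ge Cw$, at least $(1-\varepsilon)(2L+1)$ positions $i$ satisfy
$$\|u_i^{(\ell)}-y_+\|_1\ge\varepsilon^{-1}\|y_--y_+\|_1\quad\text{for all sufficiently large }\ell .$$

**Theorem 2.** There is an absolute constant $C$ for which the following problem is PSPACE-hard. The input is a mean-field system with a fixed field density and polynomially bounded integer $B,b$, together with configurations $y_\pm$. It is promised that $y_\pm$ are stable fixed points, that $(y_+,g(y_+))$ uniquely minimizes $\Phi$, and that one of the following holds. The task is to decide which.

(i) For all odd $w\ge C$ and all $L$, the chain reaches $y_+$ at every position.

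(ii) For all odd $w\ge C$ and all sufficiently large $L$, at least $90\%$ of the positions eventually stay at $\ell_1$-distance at least $2$ from $y_+$.

We first discuss what these statements mean. By (a) and (b), the uncoupled threshold lies in $[-\varepsilon,\varepsilon]$, and the equal-height rule of [2] predicts a coupled threshold of at least $\frac12-\varepsilon$. By (c), the chain fails on essentially all of the interval in between. Thus a potential alone guarantees no positive fraction of the predicted improvement. Theorem 2 limits any repair of the rule: unless $\mathrm{NP}=\mathrm{PSPACE}$, neither success nor failure can always be certified by a short, efficiently checkable proof.

**Remark 1.** The example is artificial, and $n$ is large. Its defects are far from $y_+$ but carry little energy. Its updates are locally constant near $y_\pm$, which [3] and [4] allow but the Hessian assumption of [7] does not. It does not contradict the scalar theorem of [2], and it is not the DE of a Bayes-optimal decoder.

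### 4.1 Construction

Fix a multiple $N$ of $25$ with $N\ge10/\varepsilon$, and put
$$D=\lceil7/\varepsilon\rceil+1,\quad T=\lceil4D/\varepsilon^2\rceil,\quad\delta=10^{-4}/N,\quad K=10/\delta .$$
We assume $w\ge10/\delta$ throughout. There are three kinds of species. Unspecified bonds and biases are zero.

**The driver** has labels $0,1$. Label $1$ has a bond of weight $1$ to itself and bias $-\theta$. Its window average is denoted by $m$.

**Units.** Let $k$ be an integer with $10\le k\le N/2-10$. A *$k$-network* is a finite set of units. Each unit $j$ has one of four types, which determines an integer $z_j$:

| type | head | middle | rear | source of colour $c\in\{0,1,2,3\}$ |
|---|---|---|---|---|
| $z_j$ | $1$ | $k$ | $k+4$ | $1+0.32N(3-c)$ |

A unit has at most one *parent* and a set of *inhibitors*, subject to three rules.

- The parent relation has no cycles. Every parent is a middle unit, except that a middle unit may have a rear parent.
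- Only rear units have inhibitors, and inhibitors are head units.
- Every source has at least $D$ ancestors, of which the nearest $D$ are middle units.

The *ideal values* start from $s_j(0)=0$. We set $s_j(t+1)=1$ if, at time $t$, the parent of $j$ (if any) has value $1$ and all its inhibitors have value $0$. Otherwise $s_j(t+1)=0$.

Each unit is a species with labels $0,\dots,N$ and one further label $j^*$. Label $z$ has a bond $2\lambda_1Nz$ to driver label $1$ and bias $-\lambda_1z^2$. Its score is therefore
$$\lambda_1\{N^2m^2-(z-Nm)^2\}.\tag{6}$$
The label $j^*$ has the same bond and bias as label $z_j$, together with the following *logic terms*. Starting from the leaves of the parent forest, define
$$\gamma_j=1+\sum_{i\text{ child of }j}J_i,\qquad J_j=4N\gamma_j,\qquad J=2N\max_j(J_j+\gamma_j+1).$$
If $j$ has a parent $i$, give $j^*$ an extra bias $-\lambda_2\gamma_j$ and a bond $\lambda_2J_j$ to $i^*$. If it has none, give $j^*$ an extra bias $\lambda_2$. For each inhibitor $i$, give $j^*$ a bond $-\lambda_2J$ to $i^*$. We say that $j$ is *off* if $j^*$ has probability zero at every site.

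**Tracks.** Sources come in *groups* $o_0,\dots,o_3$, one of each colour, with a common parent. Each group has $r$ identical tracks. A track is a species whose labels are the colours $c\in\mathbb Z_4$.

Let $\psi(0)=0$, $\psi(\pm1)=1$ and $\psi(2)=4$. Colours $c,c'$ of the same track have a bond $-\lambda_3\psi(c-c')$. Nonzero colours have bias $-0.36\lambda_3$. Colour $c\in\{0,1,2,3\}$ has a bond $\lambda_3K^{4-c}$ to $o_c^*$.

**Scales.** Once the networks and $r$ are fixed, choose $\lambda_1,\lambda_2,\lambda_3,\eta>0$ in this order. The absolute values of all bonds and biases proportional to $\lambda_1$, $\lambda_2$ and $\lambda_3$ must sum to at most $\delta/10$, $\delta\lambda_1/10$ and $\delta\lambda_2/10$, respectively. Finally, take $\eta\le\delta\lambda_3/(10n)$.

In $y_-$, every species has label $0$. In $y_+$, the driver has label $1$, all units have label $N$, and all tracks have colour $0$.

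### 4.2 The Wave and the Network

In this subsection $\varepsilon\le\theta\le\frac12-\varepsilon$. By symmetry we describe only $x\le0$.

**Lemma 1.** There are numbers $p_0=-(L+\frac12)/w<p_1<\dots<p_{t_*}$, where $t_*$ is the first index with $p_t>-3$, such that the following hold for $t<t_*$.

- $|p_{t+1}-p_t-(\frac12-\theta)|\le2\delta$. In particular, $\varepsilon/2\le p_{t+1}-p_t\le1/2$.
- At time $t$, $m(x)$ is within $3\delta$ of the number $p_t+\frac12-x$ truncated to $[0,1]$. It equals that number when the number lies in $[3\delta,1-3\delta]$.

For $t\ge t_*+D-1$, the driver has label $1$ everywhere.

*Proof:* Whatever the other species do, the driver takes label $1$ where $m\ge\theta+\delta$. It takes label $0$ at unpinned sites where $m\le\theta-\delta$.

Extend the probability of label $1$ to a function that is constant on the interval of length $1/w$ around each site. Suppose that at time $t$ this function equals $1$ to the left, and $0$ to the right, of an interval of length at most $3\delta$. This is true at $t=0$. Let $p_t$ be the position of the sharp step with the same mass. The difference between the function and the step is supported in that interval and has integral zero, which gives the claim on $m$.

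At time $t+1$, the driver is therefore $1$ at sites $x\le p_t+\frac12-\theta-\delta$ and $0$ at sites $x\ge p_t+\frac12-\theta+\delta$. This continues the induction and bounds $p_{t+1}-p_t$. The mirror front is out of sight while $p_t\le-3$.

At any time, if the driver is $1$ at all sites $x\le x_0$, it is next $1$ at all sites $x\le x_0+\varepsilon/2$. At time $t_*$ we may take $x_0=-3-3\delta$, so $D-1$ further steps suffice. ∎

For $1\le t\le t_*$, define the *cell*
$$I_z^t=\{x:|N(p_{t-1}+\tfrac12-x)-z|\le\tfrac12\}.$$

**Lemma 2.** Consider a $k$-network with $k=\lfloor N\theta\rfloor$.

(i) Let $t\le t_*$. If $s_j(t)=0$, then $j$ is off at time $t$. If $s_j(t)=1$, then $j^*$ has probability $1$ in $I_{z_j}^t$ and $0$ outside it, except within $\delta$ of the endpoints.

(ii) A source $j$ is off at every time $t$ with $s_j(t)=0$. For $t\ge t_*+D$, all units have label $N$ everywhere.

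*Proof:* We prove (i) by induction. All units are off at time $0$. Let $t<t_*$, and ignore sites within $\delta$ of an endpoint of $I_{z_j}^{t+1}$ in the next two sentences. By (6) and Lemma 1, the labels $z_j$ and $j^*$ beat all other labels of $j$ inside this cell. Outside it, both lose. So it suffices to determine the sign of the logic terms at sites within $\delta$ of the cell. If they sum to at least $\lambda_2$ in absolute value, the track bonds and random fields cannot change the outcome.

We first determine what such a site sees. Let $x$ be within $\delta$ of $I_z^{t+1}$, and let $x'$ be within $\delta$ of $I_{z'}^t$. Put $\alpha=N(p_t+\frac12-x)$ and $\alpha'=N(p_{t-1}+\frac12-x')$. Then
$$x-x'=p_t-p_{t-1}+(\alpha'-\alpha)/N .$$
Thus $|x-x'|\le\frac12$ exactly when $\alpha'-\alpha$ lies in $[N\theta-N,N\theta]$, up to a shift of this interval by at most $2\delta N$. Also $|\alpha'-\alpha-(z'-z)|\le1+2\delta N$. There are two consequences.

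- If $k+2-N\le z'-z\le k-1$, a unit of value $1$ in cell $z'$ has window average at least $1/(2N)$ at $x$. This covers every parent and every inhibitor permitted by the rules.
- If $z'-z=k+3$, the window of $x$ misses cell $z'$ and its $\delta$-neighbourhood. So a head unit never sees a rear unit that it inhibits.

Now measure the logic terms of $j^*$ in units of $\lambda_2$. Its children contribute between $0$ and $\gamma_j-1$. There are three cases.

- If its parent has value $0$, the sum is at most $-\gamma_j+\gamma_j-1=-1$.
- If some inhibitor has value $1$, the sum is at most $J_j+\gamma_j-J/(2N)\le-1$.
- Otherwise, the sum is at least $\min\{1,-\gamma_j+J_j/(2N)\}=1$.

Pinning does not interfere. The cells of head, middle and rear units lie to the right of $p_0$. A source has $s_j(t)=1$ only for $t>D$, and then $p_{t-1}\ge p_0+3.5$. This proves (i).

For (ii), note that the first of the three bounds needs no geometry. At any time, if the parent of $j$ is off, then $j$ is off at the next time. Let $j$ be a source with $s_j(t)=0$ and $t_*<t<t_*+D$. Its ancestor $t-t_*$ generations up has ideal value $0$ at time $t_*$, since the units in between merely copy. That ancestor is off by (i), so $j$ is off at time $t$. Finally, $m=1$ everywhere from time $t_*+D-1$ on, and (6) then selects label $N$. ∎

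### 4.3 Kinks

**Definition 1.** The *marks* of a centre $\xi$ are
$$(x_1,x_2,x_3,x_4)=\xi+(-0.48,\,-0.16,\,0.16,\,0.48).$$
A track forms a *$\kappa$-kink* with centre $\xi$ if the following hold with probability one. At sites farther than $\kappa$ from the marks, the colour is the number of marks to the left, modulo $4$. Within $\kappa$ of $x_q$, the colour is $q-1$ or $q$, modulo $4$.

When its sources are off, a track selects the colour that minimizes, up to the random fields, the cost
$$\Psi(c)=\sum_{c'}\psi(c-c')\langle c'\rangle+0.36\cdot\mathbf 1\{c\ne0\}.$$
In particular, a window containing only colour $0$ produces colour $0$.

**Lemma 3.** Consider a track on the whole lattice whose sources remain off. A $3\delta$-kink remains a $7\delta$-kink with the same centre forever.

*Proof:* We first reduce the dynamics to a scalar recursion. For a sharp kink with $\xi=0$ and continuous windows, the costs interpolate linearly between the following values. The case $x>0$ follows from the symmetry $(x,c)\mapsto(-x,-c)$.

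| $x$ | $\Psi(0)$ | $\Psi(1)$ | $\Psi(2)$ | $\Psi(3)$ |
|---|---|---|---|---|
| $\le-0.98$ | 0 | 1.36 | 4.36 | 1.36 |
| $-0.66$ | 0.32 | 1.04 | 3.40 | 2.32 |
| $-0.34$ | 1.60 | 1.04 | 2.12 | 2.32 |
| $[-0.02,0]$ | 1.92 | 2.00 | 1.16 | 2.00 |

At distance at least $0.05$ from the marks, the colour of the sharp kink wins by at least $0.2$. Within $0.05$ of $x_q$, the two colours other than $q-1,q$ lose by at least $0.2$. For a $7\delta$-kink on the lattice, the costs change by less than $0.01$. Hence the next state is a $0.05$-kink.

Lift the colours of a kink to *heights* $0,\dots,4$, counted from the left, and let $h(x)$ be the mean height. For a $7\delta$-kink, a window centred within $0.05$ of $x_q$ contains only heights between $q-2$ and $q+1$. Since $\psi(d)=d^2$ for $|d|\le2$, at such sites
$$\Psi(q)-\Psi(q-1)=2(\tau_q-Wh),\qquad(\tau_1,\dots,\tau_4)=(0.68,\,1.5,\,2.5,\,3.32).$$
For the sharp kink, $Wh$ is nondecreasing, equals $\tau_q$ at $x_q$, and has slope $2$ or $3$ within $0.05$ of $x_q$. So at every site the next mean height is
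$$Q(Wh),\qquad Q(s)=\sum_{q=1}^4\Gamma(s-\tau_q),\qquad\Gamma(s)=\Pr\{\zeta_1-\zeta_2<2\lambda_3s\}.\tag{7}$$
The function $Q$ is nondecreasing and satisfies $Q(4-s)=4-Q(s)$. Moreover, $\Gamma(s)=0$ for $s\le-\delta/10$ and $\Gamma(s)=1$ for $s\ge\delta/10$.

Next we trap one orbit of (7). Let $S_\rho(x)$ count those of the points
$$-0.48+2\rho,\quad-0.16+\rho,\quad0.16-\rho,\quad0.48-2\rho$$
that lie to the left of $x$, with a point equal to $x$ counted as one half. Call $h$ symmetric if $h(x)+h(-x)=4$. Recursion (7) preserves symmetry. Among symmetric profiles, it also preserves the pointwise order on the negative sites. Indeed, in the window of a negative site, every positive site is paired with its mirror image, and each pair sums to $4$.

For $\rho=\pm\delta$, the continuous window average of $S_\rho$ equals $\tau_1+\rho$ at the first point and $\tau_2+\rho$ at the second. The lattice error is at most $4/w\le0.4\delta$. Since $WS_\rho$ is nondecreasing and is at most $2$ on negative sites, we obtain
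$$Q(WS_\delta)\ge S_\delta,\qquad Q(WS_{-\delta})\le S_{-\delta}\qquad\text{on negative sites}.$$
The orbit of $S_0$ thus stays between $S_\delta$ and $S_{-\delta}$ on these sites. By symmetry, it stays between $S_0(x-2\delta)$ and $S_0(x+2\delta)$ everywhere.

Finally, the mean height of a $3\delta$-kink lies between two lattice translates of $S_0$ whose centres are within $4\delta$ of $\xi$. By monotonicity, its orbit under (7) stays between $S_0(x-\xi-6\delta)$ and $S_0(x-\xi+6\delta)$. A $0.05$-kink with such a mean height is a $7\delta$-kink. Induction shows that the track follows (7) forever. ∎

**Lemma 4.** In the setting of Lemma 2, suppose that the sources of a group have value $1$ at a time $t\le t_*$. Suppose also that one of its tracks then has colour $0$ on $[p_{t-1}-2,p_{t-1}+2]$. At time $t+1$, this track acquires a $3\delta$-kink with centre $p_{t-1}+0.52-1/(2N)$.

*Proof:* The mark $x_{c+1}$ lies exactly $\frac12$ to the right of the right endpoint of the cell of $o_c$. By Lemma 2, we have $\langle o_c^*\rangle\ge\delta$ on $[x_{c+1}-1,\,x_{c+1}-3\delta]$. We also have $\langle o_c^*\rangle=0$ outside $[x_{c+1}-1-1/N-\delta,\,x_{c+1}+\delta]$.

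All costs lie in $[0,4.36]$, and $\delta K^{4-c}>K^{3-c}+5$. So wherever $\langle o_c^*\rangle\ge\delta$, colour $c$ beats every larger colour and every colour whose source is out of sight. This gives the required colours on $[x_1-1,\,x_4-3\delta]$.

To the left of this interval, only $o_0$ can be seen, and colour $0$ wins. To its right, only $o_3$ can be seen, and only within $3\delta$ of $x_4$. There the colour is $3$ or $0$, and beyond that it is $0$. ∎

### 4.4 Proofs of the Theorems

*Proof of Theorem 1:* For each integer $k\in[10,N/2-10]$, include one copy of the following $k$-network.

Take a rear unit $X$ without a parent. Take middle units $M_1,\dots,M_{T-5}$, where $M_1$ is a child of $X$ and $M_{i+1}$ is a child of $M_i$. Give each $M_i$ a head child $A_i$, and let all the $A_i$ inhibit $X$. For $t\ge1$, the unit $X$ has value $1$ exactly when it had value $0$ at all nonnegative times from $t-T+3$ to $t-3$. This happens for $t\equiv1,2,3\pmod T$.

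Add a rear unit $E_0$ with parent $M_1$ and inhibitor $A_1$. It has value $1$ exactly for $t\equiv3\pmod T$. Add middle units $E_1,\dots,E_{D+T}$, each a child of the preceding one. For $1\le i\le T$, attach a group of sources to $E_{D+i}$. Each group then has value $1$ once every $T$ steps, and exactly one group has value $1$ at each time $t\ge D+5$.

Let $\nu$ be the total number of units in all networks, and take $r=\lceil(1+\nu)/\varepsilon\rceil$. Note that $\|y_--y_+\|_1=2(1+\nu)$.

(a) If $\theta\le-\varepsilon$, the driver takes label $1$ at $t=1$, and the units take label $N$ at $t=2$. No label $j^*$ occurs, so the colours remain $0$.

(b) At $y_\pm$, the current label of every species wins by more than $2\eta$. The update is therefore constant near each of these points, and both are stable fixed points.

Next we bound $\varphi(\sigma,\sigma')-\varphi(y_+,y_+)$ for $(\sigma,\sigma')\ne(y_+,y_+)$.

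- If one of the two drivers has label $0$, the driver terms contribute $1-2\theta$ or $1-\theta$, hence at least $2\varepsilon$.
- If both drivers have label $1$, a unit with labels $z,z'$ contributes $\lambda_1\{(z-N)^2+(z'-N)^2\}$, where $j^*$ counts as $z_j<N$. This is at least $\lambda_1$ unless both labels are $N$.
- If all drivers and units agree with $y_+$, the tracks contribute at least $0.36\lambda_3$.

In each case the terms of lower scale cannot cancel half of this amount. So the difference exceeds $4n\eta$. The fields have mean zero, and (3) gives $U(u)>U(y_+)$ for every fixed point $u\ne y_+$. The function $\Phi$ is lower semicontinuous and finite only on a bounded set, so it has a minimizer. By Section 2.1, the minimizer is $(y_+,g(y_+))$.

(c) Consider the network with $k=\lfloor N\theta\rfloor$. The other networks interact with it only through the driver, and Lemma 1 holds whatever they do.

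Call a group *clean* if its ideal value is $0$ for $t_*<t<t_*+D$. At most $D$ of the $T$ groups are not clean. By Lemma 2, the sources of a clean group are off except at their scheduled times $t\le t_*$.

At each such time, Lemma 4 writes a kink inside $[p_{t-1},p_{t-1}+1]$ on all $r$ tracks of the group. To check its hypothesis, note that successive intervals of this kind are displaced by at least $T\varepsilon/2>10$. They are also more than $3$ away from the pinned sites and from their mirror images. No window meets two kinks of one track, and later writing does not touch earlier kinks. By induction and Lemma 3, every kink is written and then persists.

The kink scheduled at time $t$ has a nonzero colour with probability one on $[p_{t-1}+0.1,\,p_t+0.1]$. At these sites the distance from $y_+$ is forever at least
$$2r\ge\varepsilon^{-1}\|y_--y_+\|_1 .$$
For $D+5\le t\le t_*$, these intervals cover the left half of the chain, apart from $O(Dw)$ sites. At most $D(t_*/T+1)$ of them belong to groups that are not clean, and each contains at most $w$ sites. Since $t_*\le(2L+1)/(\varepsilon w)$, the number of exceptional positions in both halves is at most
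$$\frac{2D}{\varepsilon T}(2L+1)+O(Dw)\le\frac\varepsilon2(2L+1)+O(Dw).$$
This is at most $\varepsilon(2L+1)$ when $L\ge Cw$ and $C$ is large enough. ∎

*Proof of Theorem 2:* Consider a synchronous network of NOR gates with a given initial state. Suppose that one gate, the *flag*, never changes from $0$ to $1$. Deciding whether the flag ever equals $0$ is PSPACE-hard.

To see this, encode one step of a polynomial-space machine by a layered NOR circuit, and identify its output layer with its input layer. Initialize each layer with the values that it takes on the starting configuration. The input layer then runs through the successive configurations. Let the flag be an input-layer bit meaning "not yet accepted."

Fix $\varepsilon=1/10$, $N=100$, $\theta=1/4$, $k=25$ and $r=1$. Take middle units $Z_1,Z_2,Z_3$, where $Z_1$ has no parent and each of the others is a child of the preceding one. Then $Z_3$ has value $1$ exactly for $t\ge3$.

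Represent each gate by a rear unit, a middle child and a head grandchild. The head unit inhibits the rear units of the gates that read this gate. A rear unit has no parent if its gate is initially $1$, and has parent $Z_3$ otherwise. At times $3i+1$, $3i+2$ and $3i+3$, the rear units then hold the $i$th state of the NOR network.

Add the network from the proof of Theorem 1, with two changes. Give $X$ the parent $Z_3$, and let the head unit of the flag also inhibit $X$. The promises on $y_\pm$ and $\Phi$ follow as in (b).

If the flag is always $1$, all sources have ideal value $0$ at all times. By Lemmas 1 and 2, the colours remain $0$, and the state equals $y_+$ from time $t_*+D$ on. This is case (i). Otherwise, $X$ starts its periodic schedule after a delay that does not depend on $L$. The proof of (c) then gives case (ii).

The constants $D,T,\delta,K$ are absolute, and the parent forest has bounded depth. Thus $J$ and all $J_j$ are polynomially bounded, and the four scales can be taken inverse polynomial. Choose them so that $B/\eta$ and $b/\eta$ are integral. Dividing all scores and fields by $\eta$ leaves (5) unchanged and gives the required input. ∎

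Does the failure survive at positive temperature? It does if the temperature may depend on $w$. Fix $\theta$ as in Theorem 1(c) and a large $w$ coprime to $10$. Set $\eta=0$ and break ties by a fixed order. The proof of (c) is unchanged, because $w\tau_q\notin\mathbb Z$ and so the jump of $\Gamma$ in (7) is never met.

The scores now take finitely many values. An arbitrarily small change of $b$ therefore realizes the same choices with a margin $\mu>0$. Replace each maximum in $P$ by the analytic function $\beta^{-1}\log\sum_ae^{\beta z_a}$. If the new orbit is close enough to the old one at time $t$, every coordinate is within $ne^{-\beta\mu/2}$ of it at time $t+1$. For large $\beta$, the two orbits thus stay close for all times and all $L$.

We do not know whether a single analytic system can fail for all large $w$, or whether the failure already occurs in dimension $n=2$.
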